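# Predicting Grades From Low-Variance Neighborhoods: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early warning systems need accurate grade predictions for individual students. Meier, Xu, Atan and van der Schaar predict by averaging over similar past students, using the neighborhood whose remaining scores have the smallest sample variance. We determine how far this principle can be improved. Fix the number $k$ of graded assessments. Assume that the early scores have a density bounded above and below, and that the expected remaining score is Hölder of order $\beta\le1$. The noise is bounded, independent of the early scores, of unknown law and nondegenerate in magnitude. With $n$ past students, a suitable fixed number of neighbors gives excess mean squared error $O(\rho)$, where $\rho=n^{-2\beta/(2\beta+k)}$. We consider all rules that rank nested neighborhoods, up to the whole database, by a confidence that is nonincreasing in sample variance and nondecreasing in size. For an individual student, their best worst-case error has exact order $\rho^{2/3}$, for every $k$ and $\beta$. The original rule attains this order once its smallest neighborhood is enlarged to $\rho^{-2/3}$ students. Averaged over students, the best error has order $n^{-8\beta/(12\beta+3k)}$ if $k<4\beta$, whereas $O(\rho)$ is attained if $k>4\beta$.

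## I. Introduction

An instructor who knows early how a student is likely to finish can still offer help. Records from earlier years make such forecasts possible. Because these records accumulate slowly, it matters how efficiently a method uses them.

Meier, Xu, Atan and van der Schaar [1] compare a current student with nested groups of similar past students. Their implementation starts with the three closest students and adds one at a time. It keeps the group whose remaining scores vary least and predicts with the mean of that group. The same variance provides the confidence that decides whether the prediction is issued.

This design suggests several refinements. One could exclude small groups, thin out the candidates, or replace the sample variance by an upper confidence bound. We show that all such refinements face a common limit, and we find its order. Throughout, the prediction time is fixed and the data follow the Hölder model with independent, bounded, nondegenerate noise of Section III-A. We make three contributions.

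1. We find the worst-case excess error of the minimum-variance rule for one student. If the sizes range from $m_0$ to $n$, it has order $1/m_0+\sqrt{m_0}\,\rho$ for $2\le m_0\le\frac12 n^{4\beta/(4\beta+k)}$.
2. We prove that no confidence measure that is monotone in variance and size improves on $\rho^{2/3}$ when the whole database is a candidate. This holds even if the smoothness is known. We also find the optimal order when the largest candidate has $n^\mu$ members, for $\mu$ above an explicit threshold.
3. For the error averaged over students, we show that the polynomial loss persists when $k<4\beta$ and disappears when $k\ge4\beta$. At $k=4\beta$ our bounds differ by a logarithmic factor.

Section II reviews earlier work. Section III gives the model and the theorems, and Section IV describes the courses behind the lower bounds. Section V concludes, and the Appendix contains the proofs.

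## II. Related Work

The theorem of [1] bounds the probability of a large error by three terms. The last involves the gap between the two smallest neighborhood standard deviations, and it exceeds one if some candidate has only three members. We know of no earlier convergence rate for this rule.

The benchmark $\rho$ is the classical minimax rate of Hölder regression [2]. Comparing local *means* attains it up to logarithms without knowledge of the smoothness [3]. Other methods choose the number of neighbors from distances [4], [5] or by global cross-validation [6]. Sample variances have been used for bandwidth selection [7], hypothesis selection [8] and abstention [9].

The closest negative results concern regression trees. Cattaneo, Klusowski and Tian [10] show that least-squares splitting produces very small cells, and hence slow pointwise convergence. Xu, Cai and Tan [11] show that one minimum leaf size cannot suit two points of different smoothness. Our obstruction arises at a single point with known smoothness, and it survives the removal of small neighborhoods. Table I compares these results.

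**Table I. Guarantees and limits for variance-driven local averaging**

| | [1] | [10] | [11] | This paper |
|---|---|---|---|---|
| Method | Minimum-variance neighborhood | Least-squares trees | Trees with a minimum leaf size | All monotone confidence rules with large candidates |
| Result | Gap-dependent tail bound | Slow pointwise rates | No spatial adaptation | Matching pointwise bounds |
| Obstacle | n/a | Small cells | Unequal smoothness | Rare choice of a very large neighborhood |

We borrow two classical ideas. A centered random walk stays positive for $N$ steps with probability of order $N^{-1/2}$, a principle going back to Sparre Andersen [12, Ch. XII]. Also, good performance in one model constrains behavior in nearby models, as in Le Cam's method and in [13]. We prove the versions that we need.

## III. Model, Selection Rules and Analysis

### A. Definitions and Assumptions

After $k$ assessments a student has a feature vector $x\in[0,1]^k$. As in [1], distances are measured by
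$$\|x-x'\|=\frac{\sum_{l\le k}w_l|x_l-x_l'|}{\sum_{l\le k}w_l},$$
where the $w_l>0$ are the grading weights. Let $B(x,r)$ be the closed ball of radius $r$. The features have a law $\pi$ whose density on $[0,1]^k$ lies between two positive constants.

The *residual* $Y$ is the part of the overall score that is still to be earned. We rescale its range to $[-3,3]$, which changes squared errors by a constant factor. Fix $0<\beta\le1$, $L>0$ and $0<\kappa\le1/5$. The class $\mathcal P$ consists of the models $Y=f(X)+\xi$ in which $\xi$ is centered and independent of $X$, and
$$|f|\le1,\qquad |f(x)-f(x')|\le L\|x-x'\|^\beta,\qquad |\xi|\le2,\qquad \operatorname{Var}(\xi^2)\ge\kappa .$$
Both $f$ and the law of $\xi$ are unknown. We write $\sigma^2=E\xi^2$.

The database holds $n$ independent past students $(X_i,Y_i)$. Given $x$, we number them by increasing distance $r_i=\|X_i-x\|$. The neighborhood of size $m$ has sample mean and variance
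$$\bar Y_m=\frac1m\sum_{i\le m}Y_i,\qquad S_m^2=\frac1{m-1}\sum_{i\le m}(Y_i-\bar Y_m)^2 .$$

### B. Problem Formulation

A *confidence rule* consists of a nonempty candidate set $\mathcal M\subseteq\{2,\dots,n\}$ and a function $q(v,m)$ that is nonincreasing in $v$ and nondecreasing in $m$. It predicts $\bar Y_{\hat m}$, where
$$\hat m=\arg\max_{m\in\mathcal M}q(S_m^2,m).$$
Ties go to the larger size. If $q$ is strictly decreasing in $v$, any other fixed priority order is also allowed.

Both $\mathcal M$ and $q$ may depend on $n$, on $x$, on all past feature vectors and on $\pi,\beta,L,\kappa$. They may not depend on the residuals. The rule has *reach* $M$ if, for every $x$, we have $\max\mathcal M\ge M$ with probability at least $9/10$.

The *minimum-variance rule with floor $m_0$* uses $\mathcal M=\{m_0,\dots,M\}$ and the confidence $q=1-v/\epsilon^2$ of [1]. Other examples are:

- the squared standard error, $q=-v/m$;
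- the leave-one-out error within the neighborhood, $q=-vm/(m-1)$;
- an upper confidence bound, $q=-\sqrt v-b/\sqrt{m-1}$ with $b\ge0$;
- the largest acceptable neighborhood, $q=\mathbf 1\{v\le v_0\}$.

The mean squared error of the predicted overall score is $\sigma^2+\mathcal R(x)$. We study the individual and average risks
$$\mathcal R(x)=E\big(\bar Y_{\hat m}-f(x)\big)^2,\qquad \bar{\mathcal R}=\int\mathcal R\,d\pi .$$
Put
$$a=\frac{2\beta}k,\qquad \rho=n^{-a/(1+a)},\qquad J=\big\lceil n^{2a/(1+2a)}\big\rceil .$$
The fixed size $m=\lceil1/\rho\rceil$ has risk $O(1/m+(m/n)^a)=O(\rho)$ at every $x$. Finally, fix $\mu$ with
$$\max\Big\{\frac12,\frac{2a}{1+2a}\Big\}<\mu\le1,\qquad\text{and set}\qquad M=\lfloor n^\mu\rfloor,\quad \Gamma=\Big(\frac M{n^2}\Big)^{a/(1+a)}. \tag{1}$$
When $M=n$ we have $\Gamma=\rho$.

All results assume (1) and hold for sufficiently large $n$. The constants $c,C>0$, those implicit in $\asymp$, and the threshold on $n$ depend only on $k,\beta,L,\kappa,\mu$, the weights and the density bounds.

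### C. Error for an Individual Student

**Theorem 1.** *For every $x\in[0,1]^k$ and every floor $2\le m_0\le J/2$, the minimum-variance rule satisfies*
$$\sup_{\mathcal P}\mathcal R(x)\asymp\frac1{m_0}+\sqrt{m_0}\,\Gamma .$$

The proofs of all theorems are in the Appendix.

The first term shows that the floor must grow with $n$. The second is the price of raising it: with fewer small candidates, a very large neighborhood wins more often. The two terms balance at $m_0\asymp\Gamma^{-2/3}$. Our main result is that no other confidence rule of the same reach does better.

**Theorem 2.** *For every $x\in[0,1]^k$,*
$$\inf\ \sup_{\mathcal P}\mathcal R(x)\asymp\Gamma^{2/3}\asymp\rho^{\,2(2-\mu)/3},$$
*where the infimum is over all confidence rules with reach $M$. In particular, the order is $\rho^{2/3}$ when $M=n$.*

Thus an accuracy that a fixed neighborhood size guarantees with $N$ past students requires order $N^{3/2}$ students under the best confidence rule that searches the whole database. Some polynomial loss remains for every $\mu$ allowed by (1).

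### D. Error Averaged Over the Class

**Theorem 3.** *Every confidence rule with reach $M$ satisfies*
$$\sup_{\mathcal P}\bar{\mathcal R}\ge cJ^{-2/3}\asymp n^{-8\beta/(12\beta+3k)} .$$
*With a suitable floor, the minimum-variance rule satisfies*
$$\sup_{\mathcal P}\bar{\mathcal R}\le C\begin{cases}J^{-2/3},&k<4\beta,\\ J^{-2/3}(\log n)^{2/3},&k=4\beta,\\ \rho,&k>4\beta.\end{cases}$$

The rate $J^{-2/3}$ is polynomially slower than $\rho$ exactly when $k<4\beta$. For larger $k$, the rate of the average error does not reveal the loss in Theorem 2.

## IV. Hard Courses

### A. Constructions

The lower bounds use three families of courses. Each can be realized with scores in $[0,1]$, by giving every remaining assessment the score $(Y+3)/6$.

*Flat courses.* Let $\nu_{\alpha,t}$ be the law on $\{-1,0,1\}$ with
$$\nu_{\alpha,t}(\pm1)=\tfrac12\big(\tfrac12+\alpha\pm t\big).$$
It has mean $t$ and variance $\frac12+\alpha-t^2$. In the flat course $P_{\alpha,t}$, the residual has this law and is independent of the features. At $\alpha=t=0$ we have $\operatorname{Var}(\xi^2)=1/4$. Hence there is an absolute constant $\epsilon_0\in(0,1/4)$ such that $P_{\alpha,t}\in\mathcal P$ for $0\le\alpha,t\le\epsilon_0$.

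*One well.* The noise has law $\nu_{0,0}$ and
$$f(x')=\min\big\{h,\ (L\|x'-x\|^\beta-h_0)_+\big\}. \tag{2}$$
Students close to $x$ are expected to finish $h$ below the bulk of the class.

*Many wells.* The noise is the same and, for a grid $\mathcal G$,
$$f(x')=\min\big\{h,\ (L\operatorname{dist}(x',\mathcal G)^\beta-h)_+\big\}. \tag{3}$$

Since $\|x-x'\|^\beta$ is a metric, (2) and (3) give models in $\mathcal P$ whenever $0\le h\le1$.

### B. Where the Exponent Comes From

Here is an informal account for $M=n$. The sample variance is approximately $\sigma^2$, plus the variance of $f$ in the neighborhood, plus a random walk divided by $m$. For $m\ll J$ the random walk dominates the variance of $f$. With probability of order $\sqrt{m_0/J}$ it stays positive from $m_0$ to $J$. All local neighborhoods then look too noisy by about $J^{-1/2}$ or more.

A well of depth $h$ raises the variance of the whole database by only about $h^{2+2/a}$. When this is of order $J^{-1/2}$, a neighborhood much larger than the well can win, and the error is then about $h$. The resulting risk is $h^2\sqrt{m_0/J}\asymp\sqrt{m_0}\,\rho$. Table II lists the exponents for Lipschitz $f$.

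**Table II. Exponent $e$ in the risk $n^{-e}$, for $\beta=1$ and $M=n$**

| Assessments $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Fixed size | 2/3 | 1/2 | 2/5 | 1/3 | 2/7 |
| Best confidence rule, one student | 4/9 | 1/3 | 4/15 | 2/9 | 4/21 |
| Tuned minimum-variance rule, class average | 8/15 | 4/9 | 8/21 | 1/3 (up to a logarithm) | 2/7 |

## V. Conclusion

In the model studied here, ranking neighborhoods up to the whole database by a monotone confidence costs one third of the convergence exponent for an individual student. Within this family, the rule of [1] with a tuned floor is already optimal up to constants. To recover the rate $\rho$ one must leave the family, for example by limiting or penalizing large neighborhoods. We have not treated the choice of prediction time or smoothness above one, and the logarithm at $k=4\beta$ in Theorem 3 remains open.

## Appendix

We first record standard facts. We then prove seven lemmas and deduce the theorems.

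**Fact 1** (Hoeffding [14]). *Let $\eta_i$ be independent and centered, with $\eta_i$ confined to an interval of length $b_i$. Then $P(\sum_i\eta_i\ge y)\le\exp(-2y^2/\sum_i b_i^2)$ for $y>0$. If all $b_i=b$, then for $y,\delta>0$,*
$$P\Big(\exists j:\ \sum_{i\le j}\eta_i\ge y+\delta j\Big)\le e^{-8y\delta/b^2}.$$

The second bound is the maximal inequality for the supermartingale $\exp\big(8\delta b^{-2}\sum_{i\le j}(\eta_i-\delta)\big)$.

**Fact 2.** *For $s\ge2$, the sample means of the noise satisfy $E\sup_{m\ge s}\bar\xi_m^2\le C/s$. If $f$ is constant, then also $E\sup_{m\ge s}(S_m^2-\sigma^2)^2\le C/s$.*

Both sequences are bounded U-statistics, hence reverse martingales with variance $O(1/m)$ [15, Ch. 5]. Doob's $L^2$ inequality gives the claim.

**Fact 3** (Harris; see [16, Ch. 2]). *If $F$ and $G$ are bounded functions of independent real variables, with $F$ nondecreasing and $G$ nonincreasing in each variable, then $E[FG]\le EF\cdot EG$.*

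**Fact 4.** *Suppose $\chi^2(\nu'\|\nu)\le y/s$. Let an event $G$ depend on $s$ independent draws, from $\nu$ under $P$ and from $\nu'$ under $P'$, and on independent auxiliary variables that have the same law in both cases. Then*
$$P'(G)^2\le e^yP(G),\qquad |P'(G)-P(G)|\le\sqrt{e^y-1}.$$

Both follow from Cauchy–Schwarz, since the likelihood ratio has second moment at most $(1+y/s)^s$.

**Fact 5** (Maurer and Pontil [8]). *For $m\ge2$ i.i.d. variables in $[-1,1]$, the standard deviation exceeds the sample standard deviation by more than $2\epsilon$ with probability at most $e^{-(m-1)\epsilon^2/2}$.*

**Fact 6** (Besicovitch; see [17]). *Let each point of a bounded set in a $k$-dimensional normed space be the center of a given closed ball with radius in $(0,1]$. Then countably many of these balls cover the set, with no point in more than $N_k$ of them. The number $N_k$ depends only on $k$.*

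**Notation.** The *design* is the list of past feature vectors. After ordering by distance, the noises $\xi_i$ remain i.i.d. and independent of the design. We extend them beyond index $n$ when convenient. Put
$$g_i=f(X_i)-f(x),\qquad D_m=\frac1m\sum_{i\le m}(g_i-\bar g_m)^2,\qquad W_m=\sum_{i\le m}(\xi_i^2-\sigma^2),$$
where a bar denotes the average of the first $m$ terms. The prediction error is $\bar g_{\hat m}+\bar\xi_{\hat m}$.

Let $\ell=\lceil\log^2n\rceil$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$, uniformly in $x$ and in the model. Define $H\in(0,1]$ by $H^{2+2/a}=M/(n\sqrt J)$. Substitution gives
$$(J/n)^a\asymp J^{-1/2},\qquad H^2\asymp\Gamma\sqrt J,\qquad H^2\sqrt J\asymp\Gamma J\asymp(M/J)^{a/(1+a)}. \tag{4}$$
By (1), $M/J$ grows like a positive power of $n$.

**Lemma 1.** *Outside a negligible event the design is* regular, *meaning that*
$$c_1(i/n)^{a/2}\le Lr_i^\beta\le c_2(i/n)^{a/2}\qquad(\ell\le i\le n). \tag{5}$$
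*Given any design, there is an event $\mathcal E$ with negligible complement on which, for all $2\le m\le n$, we have $m\bar\xi_m^2\le\ell/3$ and*
$$W_m+\tfrac12mD_m-\ell\ \le\ m(S_m^2-\sigma^2)\ \le\ W_m+\tfrac32mD_m+\ell. \tag{6}$$

*Proof.* The function $\pi(B(x,r))$ is continuous in $r$ and has order $r^k$ on $(0,1]$. Its values at the $r_i$ are uniform order statistics. By the binomial Chernoff bound, the $i$th lies in $[i/(2n),2i/n]$ except with probability $2e^{-ci}$. This proves (5).

Expanding the square gives
$$m(S_m^2-\sigma^2)=W_m+mD_m+2\sum_{i\le m}(g_i-\bar g_m)\xi_i-m\bar\xi_m^2+S_m^2 .$$
By Fact 1, except with probability $4e^{-c\ell}$, we have $m\bar\xi_m^2\le\ell/3$ and the cross term has absolute value at most $\sqrt{mD_m\ell/2}\le mD_m/2+\ell/4$. Also $0\le S_m^2\le18$. A union bound over $m$ proves (6). ∎

**Lemma 2.** *Let $1\le s\le N/2$ and $\lambda\ge1$. Put $U_m=W_m+\sqrt s+\lambda m/\sqrt N$, and let $I_m$ indicate that $U_s,\dots,U_m\ge0$. Then*
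$$E\big[(1+U_N/\sqrt N)^2I_N\big]\le C\lambda^4\sqrt{s/N}.$$

*Proof.* Put $\delta=\lambda/\sqrt N$ and $\theta=6\delta/\kappa$. If $\theta>1/5$, then $\sqrt N\le C\lambda$, and the claim follows from $E(1+U_N/\sqrt N)^2\le C\lambda^2$.

Otherwise an increment $\zeta$ of $U$ lies in $[-4,5]$, so $|\theta\zeta|\le1$. Since $e^{-y}\ge1-y+y^2/3$ for $|y|\le1$,
$$Ee^{-\theta\zeta}\ge1-\theta\delta+\theta^2\kappa/3=1+\theta\delta .$$
Let $\phi(u)=1-e^{-\theta(u+4)}$, and define
$$p_m=EI_m,\quad y_m=E[\phi(U_m)I_m],\quad e_m=E[(U_m+4)I_m],\quad z_m=E[U_m^2I_m].$$
If $I_m=1$, then $U_{m+1}\ge-4$. Replacing $I_{m+1}$ by $I_m$ can therefore only increase $y_{m+1}$, $e_{m+1}$ and $z_{m+1}$. This yields
$$y_{m+1}\le y_m-\theta\delta(p_m-y_m),\qquad e_{m+1}\le e_m+\delta p_m,\qquad z_{m+1}\le z_m+2\delta e_m+25p_m .$$
Initially $z_s\le C\lambda^2s$, $e_s\le C\lambda\sqrt s$ and $y_s\le\theta e_s\le C\lambda^2\sqrt{s/N}$.

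Since $0\le y_m\le p_m$, the first recurrence shows that $y_m\le y_s$ and $\sum_m(p_m-y_m)\le y_s/(\theta\delta)\le Ny_s$. Hence
$$\sum_{m=s}^{N-1}p_m\le2Ny_s\le C\lambda^2\sqrt{sN}.$$
As $p_m$ is nonincreasing, $p_N\le C\lambda^2\sqrt{s/N}$. The second recurrence gives $e_m\le C\lambda^3\sqrt s$ for $m\le N$. The third then gives $z_N\le C\lambda^4\sqrt{sN}$. The required expectation is at most $2p_N+2z_N/N$. ∎

**Lemma 3.** *Consider the minimum-variance rule, with $s=\max\{m_0,\ell^2\}$ and $2s\le N\le J$. Given any regular design,*
$$E\big[(1+\sqrt N D_{\hat m})^2;\ \hat m>N,\ \mathcal E\big]\le C\sqrt{s/N}.$$

*Proof.* Let $T=\sqrt N\max_{N\le m\le n}(-W_m/m)_+$. Fact 1, with $b=4$, $y=i\sqrt N/2$ and $\delta=i/(2\sqrt N)$, gives $P(T\ge i)\le e^{-i^2/8}$.

For $m\le N$, (4) and (5) give $D_m\le c_2^2(N/n)^a\le C/\sqrt N$. Suppose that $\mathcal E$ holds and $\hat m>N$. Every $m\in[s,N]$ is a candidate, so (6) implies
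$$\frac{W_m+\ell}m+\frac C{\sqrt N}\ \ge\ S_m^2-\sigma^2\ \ge\ S_{\hat m}^2-\sigma^2\ \ge\ \frac{D_{\hat m}}2-\frac T{\sqrt N}-\frac\ell N .$$
If $i\le T<i+1$, take $\lambda=i+C_0$ in Lemma 2, with $C_0$ a large constant. Since $\ell\le\sqrt s$, the last display gives $U_m\ge mD_{\hat m}/2$ for all $m\in[s,N]$. Thus $I_N=1$ and
$$(1+\sqrt ND_{\hat m})^2\le4(1+U_N/\sqrt N)^2I_N .$$
The right side is nondecreasing in each $\xi_j^2$, whereas $\mathbf 1\{T\ge i\}$ is nonincreasing. By Fact 3 and Lemma 2, the expectation is at most
$$C\sqrt{s/N}\sum_{i\ge0}(i+C_0)^4e^{-i^2/8}.\qquad ∎$$

For a ball $B$, let $f_B$ and $v_B$ be the mean and variance of $f$ under $\pi(\cdot\mid B)$.

**Lemma 4.** *For every $v>0$ there is a measurable $\Phi_v\ge0$ with $\int\Phi_v\,d\pi\le Cv$ and the following property. If $x\in[0,1]^k$, $B=B(x,r)$, $0<r\le1$ and $v_B\le v$, then $(f(x)-f_B)^2\le\Phi_v(x)$.*

*Proof.* Put $t=\sqrt v$. For $i\in\mathbb Z$, consider the centers of all such balls with $f_B\in[it,(i+1)t)$. By Fact 6, countably many of these balls, $B_{ij}$, cover the centers with overlap at most $N_k$. The function
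$$\Phi_v=2v+2\sum_{i,j}(f-it)^2\mathbf 1_{B_{ij}}$$
has the pointwise property.

We have $\int_{B_{ij}}(f-it)^2d\pi\le2v\,\pi(B_{ij})$. By Markov's inequality, at least half the mass of $B_{ij}$ lies in $\{|f-it|\le2t\}$. Each point belongs to this set for at most five values of $i$. Therefore $\sum_{i,j}\pi(B_{ij})\le10N_k$, and $\int\Phi_v\,d\pi\le(2+40N_k)v$. ∎

In Lemmas 5–7, the vector $x$ is either fixed or drawn from $\pi$ independently of the database. *Risk* means $\mathcal R(x)$ or $\bar{\mathcal R}$ accordingly.

**Lemma 5.** *There is an absolute constant $c_3>0$ with the following property. For every confidence rule, $2\le s\le n$ and $0\le\alpha\le\epsilon_0$, there is $t\in[0,\epsilon_0/\sqrt s]$ such that the risk under $P_{\alpha,t}$ is at least*
$$\frac{c_3}s\Big(P_{\alpha,t}(\hat m\le s)-\frac1{10}\Big).$$

*Proof.* Let $\psi$ be the sample mean of the best candidate of size at most $s$, or zero if there is none. It depends only on $x$, the design and $Y_1,\dots,Y_s$. It equals the prediction when $\hat m\le s$.

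Put $t_i=2i\epsilon/\sqrt s$ for $1\le i\le20$. The events $\{|\psi-t_i|<\epsilon/\sqrt s\}$ are disjoint, so one of them has $P_{\alpha,0}$-probability at most $1/20$. Moreover,
$$\chi^2(\nu_{\alpha,t_i}\|\nu_{\alpha,0})\le2t_i^2\le3200\epsilon^2/s .$$
For a small absolute $\epsilon\le\epsilon_0/40$, Fact 4 bounds the $P_{\alpha,t_i}$-probability of that event by $1/10$. Take $t=t_i$ and $c_3=\epsilon^2$. ∎

For $\ell^2\le s\le J$, put $u=\frac12+3/\sqrt s$ and $M'=\max\mathcal M$. Let $G_s$ be the event that
$$M'\ge M,\qquad\sum_{i\le s}\big(Y_i^2-\tfrac12\big)\ge6\sqrt s,\qquad q(S_m^2,m)\le q(u,M')\ \text{ for all candidates }m\le s .$$
It depends only on $x$, the design and $Y_1,\dots,Y_s$. The next lemma shows that an accurate rule must, with constant probability, behave as if it had a floor.

**Lemma 6.** *Let $\ell^2\le s\le J$. If a confidence rule with reach $M$ has risk at most $c_3/(10s)$ in every flat course in $\mathcal P$, then $P_{0,0}(G_s)\ge c$.*

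*Proof.* Take $\alpha=\Lambda/\sqrt s$, with $\Lambda$ a large absolute constant. Then $\alpha\le\epsilon_0$ for large $n$. Lemma 5 supplies $t$ with $P_{\alpha,t}(\hat m\le s)\le1/5$.

Under $P_{\alpha,t}$, the residual variance is at least $u+(\Lambda-4)/\sqrt s$. The sum in the definition of $G_s$ has mean $\Lambda\sqrt s$ and variance at most $s/4$. By Fact 2 and Chebyshev's inequality, we can choose $\Lambda$ so that, with probability at least $9/10$, this sum is at least $6\sqrt s$ and $S_m^2\ge u$ for all $m\ge s$.

If in addition $\hat m>s$, then every candidate $m\le s$ satisfies
$$q(S_m^2,m)\le q(S_{\hat m}^2,\hat m)\le q(u,M').$$
Including the reach condition, we obtain $P_{\alpha,t}(G_s)\ge3/5$. Since $\chi^2(\nu_{\alpha,t}\|\nu_{0,0})\le C/s$, Fact 4 completes the proof. ∎

Fix a constant $A\ge1$ and a number $h\ge J^{-1/4}$. We say that $x$ and the design form a *trap* for $f$ if:

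- (T1) $f(x)=f(X_1)=\dots=f(X_s)=0$;
- (T2) $D_m\le J^{-1/2}$ for all $M\le m\le n$;
- (T3) every $m$ with $AJ<m\le n$ has $D_m\ge10J^{-1/2}$ or $\bar g_m\ge h/4$.

**Lemma 7.** *Let the noise have law $\nu_{0,0}$, and let $\ell^2\le s\le J$. Suppose that $G_s$ and a trap occur together with probability at least a constant $p>0$. Then the risk is at least $ch^2\sqrt{s/J}$, where $c$ may also depend on $A$ and $p$.*

*Proof.* Here $\sigma^2=1/2$, and $W$ is a symmetric walk with steps $\pm1/2$. Condition on $x$, the design and $\xi_1,\dots,\xi_s$, and assume that $G_s$ and the trap occur. By (T1), $W_s\ge6\sqrt s$.

Put $\delta=4/\sqrt J$ and $U_m=W_m-\ell-\delta m$, so that $U_s\ge\sqrt s$. Let $Z=(5A+1)\sqrt J$, and let $\tau$ be the first $m\ge s$ with $U_m\notin[0,Z)$. It is almost surely finite. With $\theta=10\delta$, the process $e^{\theta U_m}$ is a submartingale, because $\cosh(5\delta)e^{-10\delta^2}\ge1$ for small $\delta$. If $U_s<Z$, optional stopping gives
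$$1+\theta\sqrt s\le e^{\theta U_s}\le1+e^{\theta(Z+1)}P(U_\tau\ge Z).$$
Since $\theta(Z+1)$ is bounded, $P(U_\tau\ge Z)\ge c\sqrt{s/J}$. This also holds trivially if $U_s\ge Z$.

Given $U_\tau\ge Z$, the strong Markov property and Fact 1 show that, with probability at least $1-e^{-8}$,
$$W_m\ge W_\tau-\sqrt J-(m-\tau)/\sqrt J\ge\ell+5A\sqrt J-m/\sqrt J\qquad\text{for all }m\ge\tau .$$
For $s\le m<\tau$ we have $U_m\ge0$. So, with conditional probability at least $c\sqrt{s/J}$,
$$W_m\ge\ell+\frac{4m}{\sqrt J}\quad(s\le m\le AJ),\qquad W_m\ge\ell-\frac m{\sqrt J}\quad(m\ge s). \tag{7}$$

Now remove the conditioning. Discard $\mathcal E^c$ and the event $\{M'\ge M,\ W_{M'}>M'/\sqrt J\}$. The latter has probability at most $e^{-2M/J}$, so both are negligible. An event of probability at least $c\sqrt{s/J}$ remains. On it, (6) and (T2) give
$$S_{M'}^2<\tfrac12+3/\sqrt J\le u .$$
By the definition of $G_s$, the size $M'$ beats every candidate $m\le s$.

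By (6) and (7), $S_m^2\ge\frac12+4/\sqrt J$ whenever $s\le m\le AJ$. The same holds whenever $m>AJ$ and $D_m\ge10/\sqrt J$. By monotonicity of $q$, the size $M'$ beats all these candidates as well.

Hence $\hat m>AJ$, and (T3) gives $\bar g_{\hat m}\ge h/4$. Since $|\bar\xi_{\hat m}|\le\sqrt{\ell/J}\le h/8$, the error is at least $h/8$ on this event. ∎

### Proof of Theorem 1

*Upper bound.* Let $s=\max\{m_0,\ell^2\}$. Fact 2 gives $E\bar\xi_{\hat m}^2\le C/m_0$. Negligible events contribute $O(1/n)$ to $E\bar g_{\hat m}^2$, so we fix a regular design and work on $\mathcal E$.

First split $\{\hat m\le J\}$ into dyadic ranges. By (5) and Lemma 3,
$$E[\bar g_{\hat m}^2;\hat m\le J,\mathcal E]\le C\sum_{i\ge0:\,2^is\le J}2^{-i/2}\Big(\frac{2^is}n\Big)^a\le C\Psi,\qquad \Psi=\begin{cases}(s/n)^a,&a<\frac12,\\ \sqrt s\,(\log n)/J,&a=\frac12,\\ \sqrt s/J,&a>\frac12.\end{cases} \tag{8}$$
If $a\ge1/2$, then $\Psi\le C\sqrt s\,\Gamma$ by (4). If $a<1/2$, write $\Psi=\rho(s\rho)^a$. This is at most $1/s$ when $s\rho\le1$. Otherwise it is at most $\sqrt s\,\rho^{3/2}\le\sqrt s\,\Gamma$, because $M\ge\sqrt n$.

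Next let $J<m\le M$ and $b=|\bar g_m|$. Let $j\ge0$ be the largest integer with $c_2(j/n)^{a/2}\le b/2$. If $j<J$, then $b^2\le C/\sqrt J\le CH^2$. If $j\ge J$, then $|g_i|\le b/2$ for all $i\le\min\{j,n\}$. This forces $j<m$, and therefore
$$MD_m\ge mD_m\ge jb^2/4\ge cn\,b^{2+2/a}.$$
In both cases $b^2\le CH^2(1+\sqrt JD_m)$. Lemma 3 with $N=J$, together with (4), gives
$$E[\bar g_{\hat m}^2;\hat m>J,\mathcal E]\le CH^2\sqrt{s/J}\le C\sqrt s\,\Gamma .$$
Thus $\mathcal R(x)\le C(1/m_0+\sqrt{m_0}\,\Gamma+\ell\Gamma)$. The last term is absorbed, since $\ell\Gamma\le\Gamma^{2/3}\le\max\{1/m_0,\sqrt{m_0}\,\Gamma\}$.

*The lower bound $c/m_0$.* Under $P_{0,0}$, the first $m_0$ residuals all equal one with probability $4^{-m_0}$. The selected variance is then zero and the prediction is one, although $f=0$. This settles all floors below any absolute constant.

For larger floors, apply Lemma 5 with $\alpha=0$ and $s=\Lambda m_0$, where $\Lambda$ is a large absolute integer. Under $P_{0,t}$ we have $\sigma^2=\frac12-t^2$ and $(m_0-1)S_{m_0}^2\le\sum_{i\le m_0}Y_i^2$. This sum is binomial with parameters $m_0$ and $1/2$. By the central limit theorem, it is at most $m_0/2-\sqrt{m_0}/10$ with probability at least $2/5$. In that case
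$$S_{m_0}^2\le\sigma^2-\frac1{20\sqrt{m_0}} .$$
By Fact 2, with probability at least $9/10$ every $S_m^2$ with $m>s$ exceeds the right side. Hence $P_{0,t}(\hat m\le s)\ge3/10$, and the risk is at least $c/m_0$.

*One well gives a trap.* In (2) take $h_0=c_2(J/n)^{a/2}$ and $h=\epsilon H$, with $\epsilon$ a small constant. By (4), $h\ge\max\{h_0,J^{-1/4}\}$ for large $n$. We claim that, for a large constant $A$, every regular design is a trap for every $s\le J$.

The $g_i$ are nondecreasing, and they vanish for $i\le J$. This gives (T1). By (5), $g_i=h$ once $i\ge n(2h/c_1)^{2/a}$. Consequently
$$mD_m\le\sum_{i\le m}(g_i-h)^2\le Cnh^{2+2/a}=C\epsilon^{2+2/a}M/\sqrt J,$$
which gives (T2) for small $\epsilon$.

For (T3), let $m>AJ$ and $\bar g_m<h/4$. Monotonicity implies $g_{\lceil m/2\rceil}<h$. Put $\gamma=\frac14c_1(m/(2n))^{a/2}$. For large $A$ we have $h_0\le2\gamma$. Then (5) gives $g_i\ge4\gamma-h_0\ge2\gamma$ for $i\ge m/2$. It also gives $g_i\le\gamma$ for $i\le c'm$, where $c'>0$ does not depend on $A$. Hence
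$$D_m=\frac1{m^2}\sum_{i<j\le m}(g_i-g_j)^2\ge c\gamma^2\ge cA^a/\sqrt J,$$
with constants independent of $A$. Taking $A$ large proves (T3).

*The lower bound $c\sqrt{m_0}\,\Gamma$.* We may assume $m_0\ge\Gamma^{-2/3}$, since otherwise $1/m_0$ is the larger term. Take $s=m_0-1\in[\ell^2,J]$. There are no candidates of size at most $s$. On a regular design, $G_s$ therefore reduces to $W_s\ge6\sqrt s$, which has probability at least $c$ by the central limit theorem. Lemma 7 and (4) give $\mathcal R(x)\ge cH^2\sqrt{s/J}\ge c\sqrt{m_0}\,\Gamma$. ∎

### Proof of Theorem 2

Let $s=\lceil\Gamma^{-2/3}\rceil$. Since $\Gamma\le\rho$ and $\Gamma J\to\infty$, we have $\ell^2\le s\le J/2$. Theorem 1 with $m_0=s$ gives the upper bound.

Now take any confidence rule with reach $M$. If its risk exceeds $c_3/(10s)$ in some flat course in $\mathcal P$, we are done. Otherwise Lemma 6 gives $P_{0,0}(G_s)\ge c$.

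Couple $P_{0,0}$ with the one-well course above by using the same design and noise. On a regular design, the first $s$ residuals agree in the two courses by (T1). Thus $G_s$ and a trap occur together in the one-well course with probability at least $c$. Lemma 7 yields
$$\mathcal R(x)\ge cH^2\sqrt{s/J}\ge c\sqrt s\,\Gamma\ge c\Gamma^{2/3}.\qquad ∎$$

### Proof of Theorem 3

Put $r_{n+1}=1$ and $B_m=B(x,r_{m+1})$. Given $r_{m+1}$, the $m$ nearest feature vectors, taken in random order, are i.i.d. from $\pi(\cdot\mid B_m)$. This follows by factoring their joint density.

*Upper bound.* By Facts 1 and 5, outside a negligible set of designs, all $m>J$ satisfy
$$|f(x)+\bar g_m-f_{B_m}|\le J^{-1/4},\qquad v_{B_m}\le4D_m+8J^{-1/2}.$$
If $2^i\le1+\sqrt JD_m<2^{i+1}$, then $v_{B_m}\le v_i:=2^{i+4}/\sqrt J$. Lemma 4 gives $\bar g_m^2\le2J^{-1/2}+2\Phi_{v_i}(x)$. It follows that
$$\bar g_m^2\le(1+\sqrt JD_m)^2\,\Theta(x),\qquad\Theta=2J^{-1/2}+2\sum_{i\ge0}4^{-i}\Phi_{v_i},$$
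and $\int\Theta\,d\pi\le C/\sqrt J$.

Apply Lemma 3 with $N=J$ and integrate over $x$. The event $\{\hat m>J\}$ contributes at most $C\sqrt s/J$ to the averaged $E\bar g_{\hat m}^2$. With (8) and Fact 2,
$$\bar{\mathcal R}\le C\big(1/m_0+\Psi+\sqrt s/J\big).$$
Choose $m_0$ to be $\lceil J^{2/3}\rceil$ if $a>1/2$, $\lceil(J/\log n)^{2/3}\rceil$ if $a=1/2$, and $\lceil1/\rho\rceil$ if $a<1/2$. Each choice lies in $[\ell^2,J/2]$, so $s=m_0$. Substitution gives the three bounds. In the last case we use $J^{-2/3}\le\rho$.

*Lower bound.* Draw $x$ from $\pi$, and put $s=\lceil J^{2/3}\rceil$ and $h=J^{-1/4}$. By Lemma 6, either some flat course has risk at least $c/s$, which suffices, or $P_{0,0}(G_s)\ge c$. Assume the latter.

Let $r_0=(h/L)^{1/\beta}$, so that $nr_0^k\asymp J$. Let $f_z$ be the function (3) for the grid $\mathcal G_z=z+br_0\mathbb Z^k$. Here $b$ is a large constant and $z$ is uniform in one grid cell. Since $0\le f_z\le h$, condition (T2) always holds.

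The function $f_z$ equals $h$ outside wells of radius $2^{1/\beta}r_0$. A ball $B(x,r)$ with $br_0\le r\le1$ has mass at least $cr^k$. It meets at most $C(r/(br_0))^k$ wells, each of mass at most $Cr_0^k$. For large $b$, the mean of $f_z$ on every such ball is therefore at least $h/2$.

Choose $A$ so large that (5) implies $r_m\ge br_0$ for $m>AJ$. By Fact 1, outside a negligible event,
$$\frac1m\sum_{i\le m}f_z(X_i)\ge h/4\qquad\text{for all }AJ<m\le n. \tag{9}$$

Call $z$ *good for $x$* if $L\operatorname{dist}(x,\mathcal G_z)^\beta\le h/2$. For every $x$, this has probability at least $c$. Since $s=o(J)$, a regular design has $Lr_s^\beta\le h/2$. For good $z$, this gives (T1), and (9) then gives (T3).

The event $G_s$ in the flat course $P_{0,0}$ does not involve $z$. By Fubini's theorem there is a fixed $z$ such that, with probability at least $c$, this event occurs and $z$ is good for $x$. Couple the flat course with $f_z$ as in the proof of Theorem 2. After discarding negligible events, $G_s$ and a trap occur together for $f_z$ with probability at least $c$. Lemma 7 gives
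$$\bar{\mathcal R}\ge ch^2\sqrt{s/J}\ge cJ^{-2/3}.\qquad ∎$$
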